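# Honest Bayesian extrapolation of dynamic tail risk when the state is hidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail risk faced by a forecaster is an extreme quantile of the next observation given the past. Standard intervals for it use the residuals of a fitted location–scale model. They are unavailable when the state is hidden, and they generally target a different quantity when the innovations are dependent. We develop a Bayesian procedure that requires no location–scale representation, no recoverable innovations and no mixing. The conditional tails must be approximately Generalized Pareto (GP) with a common index, and some probabilistic forecaster must have small Kullback–Leibler risk. We prove that observations standardized by two predictive quantiles behave in the tail like an independent GP sample. The resulting posterior satisfies a Bernstein–von Mises theorem, and its credible intervals are asymptotically honest for the true conditional quantile at any depth of extrapolation. For heavy-tailed classes with redundancy $D$ and second-order exponent $\rho$, the optimal accuracy from $n$ observations is $(D/n)^{\rho/(1+2\rho)}$, up to logarithms. In stochastic volatility models with unknown shock distribution, leverage and long memory, the intervals have the width available from independent data. For sampled heavy-tailed CARMA processes they are honest, while the coverage of residual-based intervals tends to zero outside the Ornstein–Uhlenbeck type case.

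## 1 Introduction

Capital requirements and reserve capacities are set from the distribution of tomorrow's outcome given what is known today. The relevant quantiles often lie beyond all recorded values. They must be extrapolated, and the uncertainty of the extrapolation must be quantified.

The established method has two steps (McNeil and Frey, 2000). One fits a model $Y_i=v_i+w_i\varepsilon_i$, where $v_i$ and $w_i$ are computed from the past, and then fits a GP tail to the residuals. Its theory is well developed for independent innovations (Chan et al., 2007; Hoga, 2019; Girard et al., 2021). Smoothing methods treat observed covariates (Daouia et al., 2023; Bladt et al., 2025; Chaouch and Bouchentouf, 2026). Building on Dombry et al. (2025), Carl et al. (2025) gave a Bayesian theory that allows mixing innovations, with weak ARMA and sampled CARMA models among its main examples.

Dependent innovations raise a difficulty that no variance correction removes. The two-step method estimates $v_i+w_iQ_0(\tau)$, where $Q_0$ is the marginal quantile function of $\varepsilon_i$. This is the quantile given the past for all $\tau$ only if $\varepsilon_i$ is independent of the past. For instance, in the AR–GARCH model (f) of Carl et al. (2025), $Q_0(1-1/n)$ grows like a power of $n$, while the conditional quantile is of order $\sqrt{\log n}$.

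In that example a better filter solves the problem. With a hidden state, as in stochastic volatility or CARMA models, the independent shocks cannot be computed even when the model is known. Semiparametric volatility models are used for forecasting (Jensen and Maheu, 2010; Langrock et al., 2015), and inference on marginal tails under stochastic volatility is understood (Kulik and Soulier, 2011). To our knowledge, no valid intervals exist for their extreme conditional quantiles.

We make three contributions.

* We convert any forecaster with small Kullback–Leibler risk into honest credible intervals for the true dynamic tail quantile (Theorems 3.1 and 3.2). The forecaster's own extreme tail may be wrong. No covariance is estimated, and the usual restriction on the depth of extrapolation is not needed for coverage.
* We determine the statistical cost of unknown dynamics for heavy tails. Up to logarithms, it amounts to dividing the sample size by the redundancy of the model class (Theorem 3.3).
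* We verify all conditions in two hidden-state families with nonparametric noise: stochastic volatility, where the cost is only logarithmic, and Lévy-driven CARMA (Theorems 3.4 and 3.5).

Several ingredients are borrowed. Anchoring an extrapolation at an intermediate conditional quantile appears in Manganelli and Engle (2004) and Wang et al. (2012), where the quantile comes from a regression model. The passage from redundancy to prediction risk is due to Yang and Barron (1999) and, for infinite memory, to Han et al. (2024). Our approximation of Gaussian mixtures follows Ghosal and van der Vaart (2001) and Wu and Yang (2020).

Section 2 gives the setting and preliminary results on prediction. Section 3 presents the procedure and its properties. All proofs are in the Supplement that follows.

## 2 Background

### 2.1 Statistical model and time series setting

Let $(Y_i)$ be adapted to a filtration $(\mathcal F_i)$. Unless stated otherwise, $\mathcal F_i=\sigma(Y_j,\,j\le i)$. The conditional distribution function $F_i$ of $Y_i$ given $\mathcal F_{i-1}$ is assumed continuous. Write $\overline F_i=1-F_i$, and let $Q_i$ be its quantile function.

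We observe $Y_{1-s},\dots,Y_n$, a sample of size $\bar n=s+n$. The target is the random variable $Q_{n+1}(\tau_E)$, with $\tau_E\to1$. An interval is *asymptotically honest* if the probability that it contains the target converges to the nominal level.

For $t>0$ let $T_\gamma(t)=(t^{-\gamma}-1)/\gamma$, read as $-\log t$ when $\gamma=0$. For $t<1$, this is the standard GP quantile exceeded with probability $t$.

**Conditional Tail Condition (CTC).** There are constants $\gamma_0\in\mathbb R$ and $\rho,C_0>0$, and $\mathcal F_{i-1}$-measurable variables $v_i$ and $w_i>0$, such that
$$
\omega_i(u):=1\wedge\sup_{0<t\le u}\left|\frac{\overline F_i(v_i+w_iT_{\gamma_0}(t))}{t}-1\right|
\quad\text{satisfies}\quad \mathbb E\,\omega_i(u)\le C_0u^{\rho}
$$
for all $i$ and all $u\in(0,1)$.

**Remark 2.1.** For independent data, CTC is a second-order condition with polynomial rate, and $-\rho$ plays the role of the second-order index. In general it restricts only the upper tail of $F_i$. The variables $v_i$ and $w_i$ may be unknown functions of the infinite past. Limits are taken as $\bar n\to\infty$. The law of the series may change with $\bar n$, provided that $\gamma_0,\rho,C_0$ stay fixed.

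### 2.2 Preliminary results on predictive inference

A *forecast* is a continuous distribution function $\widehat F_i$ computed from the observations before time $i$. We write $\mathrm{KL}$ for Kullback–Leibler divergence and $\mathcal I$ for mutual information.

**Forecast Accuracy Condition (FAC).** $\mathbb E\,\mathrm{KL}(F_i\,\|\,\widehat F_i)\le d_n/n$ for $i=1,\dots,n+1$.

Bayesian prediction supplies such forecasts. Let $\Lambda$ be a prior on laws $P'$ of a sequence $Y_1,Y_2,\dots$ with Lebesgue densities. Let $M=\int P'\,\Lambda(\mathrm dP')$, and let $M_j(\cdot\mid y_1,\dots,y_{j-1})$ be its $j$th predictive distribution. A superscript $(s)$ denotes the law of $s$ consecutive observations. Define
$$
\widehat F_i=\frac1s\sum_{j=1}^sM_j(\cdot\mid Y_{i-j+1},\dots,Y_{i-1}),\qquad
D_s=\mathbb E\,\mathrm{KL}\big(\mathcal L(Y_1,\dots,Y_s\mid\mathcal F_0)\,\|\,M^{(s)}\big). \tag{2.1}
$$
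We call $D_s$ the *redundancy*. The next result is a version of Proposition 1 of Han et al. (2024).

**Proposition 2.2.** *If $(Y_i)$ is stationary with law $P$, the forecasts (2.1) satisfy FAC with $d_n=nD_s/s$. Moreover, for every set $B$ of positive prior mass,*
$$
D_s\le \mathcal I(\mathcal F_0;Y_1,\dots,Y_s)-\log\Lambda(B)+\sup_{P'\in B}\mathrm{KL}(P^{(s)}\|P'^{(s)}).
$$

We now bound the redundancy in a large family of hidden-state models.

**Latent State Condition (LSC).** $Y_i$ equals either $Z_i$ or $S_ie^{Z_i}$, where
$$
Z_i=G_i+\sum_{j\ge0}\psi_j^\top\eta_{i-j},
$$
and the following hold.

1. The pairs $(S_i,\eta_i)$ are iid with an arbitrary law $\nu$ on $\{-1,1\}\times\mathbb R^m$, and $\mathbb E|\eta_1|^2<\infty$.
2. $(G_i)$ is an independent centered stationary Gaussian sequence. Its spectral density is bounded away from zero, and $\mathcal I((G_i)_{i\le0};G_1,\dots,G_s)=O(\log s)$.
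3. The $\psi_j$ decay geometrically. They and the autocovariances of $G$ are functions of a finite-dimensional parameter $\xi$. These functions are Lipschitz near the true value $\xi_0$, uniformly in the lag.

Causal invertible ARMA and ARFIMA processes with memory parameter in $[0,1/2)$ are admissible choices of $G$. Their partial autocorrelations are $O(1/j)$ (Inoue, 2002). The prediction variance based on $j$ lags therefore exceeds its limit by $O(1/j)$, which gives the information bound. Their spectral densities are locally Lipschitz in the parameters for the $L^1$ norm, which gives the required Lipschitz property.

The prior is as follows. Its models set $\eta_i=0$ for $i\le0$ and have a nondegenerate Gaussian part. The parameter $\xi$ has a density bounded away from zero near $\xi_0$. Independently,
$$
\nu=\pi_0\nu_0+\sum_{l=1}^N\pi_l\delta_{z_l}.
$$
Here $\nu_0$ is the law of a fair sign and $m$ independent standard Cauchy coordinates. The number $N$ is geometric on $\{0,1,\dots\}$, the weights are uniform on the simplex, and the atoms $z_l$ are iid from $\nu_0$.

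**Theorem 2.3.** *Work under LSC with this prior. There is a constant $C$ such that, for all large $s$ and all integers $1\le R\le s$,*
$$
D_s\le C\left\{R^m\log^{m+1}s+s\,\mathbb E\big[\log(2+|\eta_1|)\,\mathbb 1(|\eta_1|\ge R)\big]\right\}.
$$
*In particular, $D_s=O(s^{m/(m+2)}\log^{m+1}s)$. If $|\eta_1|$ has an exponential moment, then $D_s=O(\log^{2m+1}s)$.*

The theorem needs no smoothness of $\nu$, no identifiability and no stability of the filter. Mixing countably many such priors adds only a constant to $D_s$, so the model orders may be unknown.

## 3 Bayesian inference

### 3.1 Predictive residuals

Let $k\to\infty$ be the number of exceedances used. Choose $r=r_n\ge2$ such that $u_n=rk/n\to0$. With $\widehat Q_i$ the quantile function of $\widehat F_i$, define
$$
\widehat v_i=\widehat Q_i(1-u_n),\qquad
\widehat w_i=\widehat Q_i(1-u_n/2)-\widehat v_i,\qquad
\widehat X_i=\frac{Y_i-\widehat v_i}{\widehat w_i}.
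$$
Only two intermediate quantiles of each forecast are used.

The variables $U_i=\overline F_i(Y_i)$ are iid uniform (Rosenblatt, 1952). Hence the unobservable variables
$$
X_i=T_{\gamma_0}(U_i/u_n)/T_{\gamma_0}(1/2)
$$
are iid and, up to location and scale, exactly GP. Their quantile at level $1-tk/n$ is $b_n+a_nT_{\gamma_0}(t)$, where
$$
a_n=r^{\gamma_0}/T_{\gamma_0}(1/2),\qquad b_n=T_{\gamma_0}(1/r)/T_{\gamma_0}(1/2).
$$

Put $\ell=1+\int_1^rx^{-\gamma_0-1}\mathrm dx$. We require
$$
\ell^2d_n=o(r\wedge\sqrt k),\qquad \ell\,r\sqrt k\,u_n^{\rho}\to0. \tag{3.1}
$$
Two regimes are of interest.

* Suppose that $\gamma_0>-1/2$ and $d_n$ is bounded by a power of $\log n$. Then $r$ can be a power of $\log n$. Up to logarithms, (3.1) is the usual bias condition for independent data.
* For any $\gamma_0$, if $D_s=o(s)$, one can take $r=2$ and $n=o(s/D_s)$. Then (3.1) reduces to $\sqrt k(k/n)^\rho\to0$.

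Throughout, $p=n(1-\tau_E)/k\to0$, and $X_{1,n}\le\dots\le X_{n,n}$ denote order statistics.

**Theorem 3.1.** *Work under CTC, FAC and (3.1). Then:*

1. *For every $t\in(0,1]$,*
$$
\sqrt k\,\big(\widehat X_{n-\lfloor kt\rfloor,n}-X_{n-\lfloor kt\rfloor,n}\big)/a_n=o_{\mathbb P}(1).
$$
2. *There are $\mu_n^*=o_{\mathbb P}(k^{-1/2})$ and $\sigma_n^*=1+o_{\mathbb P}(k^{-1/2})$ such that, with probability tending to one,*
$$
Q_{n+1}(\tau_E)=\widehat v_{n+1}+\widehat w_{n+1}\big[b_n+a_n\{\mu_n^*+\sigma_n^*T_{\gamma_0}(p)\}\big].
$$

Part 1 is a version of the residual condition in Theorem 3.3 of Carl et al. (2025). Here it is a conclusion, and it refers to independent variables whatever the dependence in the series. It does not cover the very largest residuals, which a few poor forecasts can corrupt. The likelihood below is insensitive to them.

### 3.2 Constructing a posterior with honest credible intervals

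Fix $J\ge3$ and put $x_j=\widehat X_{n-\lfloor kj/J\rfloor,n}$ for $j=1,\dots,J$. For $\vartheta=(\gamma,\sigma,\mu)\in\Theta=\mathbb R\times(0,\infty)\times\mathbb R$, let
$$
\overline H_\vartheta(x)=\Big(1+\gamma\frac{x-\mu}{\sigma}\Big)_+^{-1/\gamma},\qquad
\lambda_j(\vartheta)=\overline H_\vartheta(x_j)-\overline H_\vartheta(x_{j-1}),
$$
with $\overline H_\vartheta(x_0):=0$. Grouping the exceedances into $J$ classes of equal count gives the Poisson log-likelihood
$$
\mathscr L_n(\vartheta)=\frac1J\sum_{j=1}^J\{1+\log(J\lambda_j(\vartheta))-J\lambda_j(\vartheta)\}.
$$
It is set to $-\infty$ unless every $\lambda_j$ lies in $(0,\infty)$.

Let $\pi$ be a continuous positive probability density on $\Theta$. The empirical Bayes posterior is
$$
\Pi_n(\mathrm d\vartheta)\propto e^{k\mathscr L_n(\vartheta)}\,
\pi\Big(\gamma,\frac{\sigma}{x_1-x_J},\frac{\mu-x_J}{x_1-x_J}\Big)\mathrm d\vartheta .
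$$
It induces a posterior $\Psi_n$ for the dynamic tail quantile through
$$
\vartheta\mapsto\widehat v_{n+1}+\widehat w_{n+1}\{\mu+\sigma T_\gamma(p)\}.
$$

To describe its limit, put $\theta=(\gamma,\sigma/a_n,(\mu-b_n)/a_n)^\top$ and $\theta_0=(\gamma_0,1,0)^\top$. Let
$$
f(t)=t^{1+\gamma_0}\big(\partial_\gamma T_{\gamma_0}(t),\,T_{\gamma_0}(t),\,1\big)^\top,\qquad f(0)=0.
$$
Let $\mathbf B$ have rows $\{f(j/J)-f((j-1)/J)\}^\top$, and define
$$
\mathbf I_J=J\mathbf B^\top\mathbf B,\qquad
\chi=(1,-\gamma_-,\gamma_-^2)^\top,\qquad
V_J=\chi^\top\mathbf I_J^{-1}\chi,
$$
where $\gamma_-=\gamma_0\wedge0$. Finally, let $q_\gamma(x)=\int_1^xy^{\gamma-1}\log y\,\mathrm dy$, and let $z_\alpha$ be the standard normal $\alpha$-quantile.

**Theorem 3.2.** *Work under CTC, FAC and (3.1). Then:*

1. *There are vectors $\Delta_n\overset{d}{\to}\mathcal N(0,\mathbf I_J^{-1})$, depending only on $U_1,\dots,U_n$, such that*
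$$
\sup_B\big|\Pi_n(\sqrt k(\theta-\theta_0)\in B)-\mathcal N(B;\Delta_n,\mathbf I_J^{-1})\big|=o_{\mathbb P}(1).
$$
*The same holds, with the same $\Delta_n$, for the posterior computed from $X_1,\dots,X_n$.*

2. *For every $\alpha\in(0,1)$, however fast $p\to0$,*
$$
\mathbb P\Big(Q_{n+1}(\tau_E)\in\big[\Psi_n^{\leftarrow}(\alpha/2),\Psi_n^{\leftarrow}(1-\alpha/2)\big]\Big)\to1-\alpha .
$$

3. *If $\gamma_0<0$ or $-\log p=o(\sqrt k)$, then for every $\alpha\in(0,1)$,*
$$
\frac{\sqrt k\,\{\Psi_n^{\leftarrow}(\alpha)-Q_{n+1}(\tau_E)\}}{w_{n+1}(n/k)^{\gamma_0}q_{\gamma_0}(1/p)}
=\chi^\top\Delta_n+z_\alpha V_J^{1/2}+o_{\mathbb P}(1).
$$
*If $\gamma_0>-1/2$, then $V_J\to(1+\gamma_0)^2(1+2\gamma_-)$ as $J\to\infty$.*

The last constant is the asymptotic variance of the maximum likelihood extreme quantile estimator for independent data (de Haan and Ferreira, 2006, Ch. 4). Serial dependence and the hidden state thus affect only the admissible range of $k$.

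### 3.3 The cost of unknown dynamics

Fix $\gamma_0>0$, $\rho>0$ and $a\ge1$, and let $\tau_E=1-\bar n^{-a}$. We judge an estimator $\widehat Q$ by the relative error of its true conditional exceedance probability,
$$
\mathcal E(\widehat Q)=\left|\frac{\overline F_{n+1}(\widehat Q)}{1-\tau_E}-1\right|.
$$
Let $D=D(\bar n)\in[2,\bar n]$. A *$D$-class* is a set of stationary laws satisfying CTC with $C_0=1$, for which a single prior achieves $D_{\bar n}\le D$ at every member. Put
$$
\delta_{\bar n}=(D/\bar n)^{\rho/(1+2\rho)} .
$$

**Theorem 3.3.**

1. *Suppose that $\delta_{\bar n}\log\bar n\to0$, and let $\Omega_{\bar n}\to\infty$ arbitrarily slowly. One can choose $s,n,k,r$ so that, uniformly over any sequence of $D$-classes, the intervals of Theorem 3.2 are asymptotically honest and*
$$
\mathcal E(\Psi_n^{\leftarrow}(1/2))=O_{\mathbb P}(\Omega_{\bar n}\,\delta_{\bar n}\log\bar n).
$$
2. *There is $c>0$ with the following property. For all large $\bar n$ and all $D\in[2,\bar n]$, some $D$-class $\mathcal P$ of 1-dependent Markov chains satisfies*
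$$
\inf_{\widehat Q}\ \max_{P\in\mathcal P}P\big(\mathcal E(\widehat Q)\ge c\,\delta_{\bar n}\big)\ge1/4 .
$$

For $D=\bar n$, part 2 shows that mixing and second-order conditions alone do not allow uniformly consistent estimation. Some restriction on the complexity of the dynamics is unavoidable.

### 3.4 Dynamic tail quantiles in models with hidden states

We use the forecasts (2.1) with the prior of Section 2.2.

**Stochastic volatility.** Let
$$
Y_i=\sigma_i\varepsilon_i,\qquad \log\sigma_i=G_i+\sum_{j\ge1}\varphi^{j-1}W_{i-j},\qquad|\varphi|<1 .
$$
Here $G$ is as in LSC, and the pairs $(\varepsilon_i,W_i)$ are iid and independent of $G$. Their joint law is unknown, so the model allows volatility jumps and leverage of unspecified form.

Assume that $\varepsilon_1$ has a continuous distribution function, that $|\log|\varepsilon_1||$ has an exponential moment, and that $\mathbb Ee^{xW_1}<\infty$ for all real $x$. Assume also that, for some $c,\kappa,\rho>0$,
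$$
\mathbb P(\varepsilon_1>x)=cx^{-\kappa}\{1+O(x^{-\kappa\rho})\},\qquad x\to\infty. \tag{3.2}
$$

**Theorem 3.4.** *In this model CTC holds with $\gamma_0=1/\kappa$ and the same $\rho$, and $D_s=O(\log^5s)$. With $s=\lceil n/\log n\rceil$ and $r=\log^7n$, all conclusions of Theorem 3.2 hold whenever*
$$
\log^{13}n\le k\le n^{2\rho/(1+2\rho)}/\log^{14}n .
$$

At levels $\tau_E=1-n^{-a}$, $a\ge1$, the largest such $k$ gives intervals of relative width $O_{\mathbb P}(n^{-\rho/(1+2\rho)}\log^8n)$.

The power of $n$ is the best possible. Even from the shocks themselves, $\gamma_0$ cannot be estimated uniformly over laws of the form (3.2) faster than $n^{-\rho/(1+2\rho)}$ (Hall and Welsh, 1984). When $W_i=0$, our data can be simulated from the shocks. Moreover,
$$
\log Q_{n+1}(1-n^{-2})-\log Q_{n+1}(1-n^{-1})=\gamma_0\log n+O_{\mathbb P}(n^{-\rho}).
$$
A better power at both levels would therefore contradict their bound.

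**Lévy-driven CARMA.** Let
$$
Y_i=\int_{-\infty}^ig(i-t)\,\mathrm dL_t,\qquad g(t)=\mathbf b^\top e^{\mathbf At}\mathbf e,
$$
where $g\not\equiv0$ and the $m\times m$ matrix $\mathbf A$ has eigenvalues with negative real parts. The Lévy process $L$ has a nonzero Brownian part. Its Lévy measure $\nu_L$ is unknown and satisfies
$$
\nu_L\{z:\pm z>x\}=c_\pm x^{-\kappa}\{1+O(x^{-\beta})\},\qquad c_\pm,\beta>0,\quad\kappa>2 .
$$
Let $Q^{\rm lin}_{n+1}(\tau)$ be the best linear prediction of $Y_{n+1}$ plus the marginal $\tau$-quantile of the linear prediction error. This is the target of the two-step method applied to the weak ARMA representation.

**Theorem 3.5.** *In this model:*

1. *CTC holds with $\gamma_0=1/\kappa$ and some $\rho>0$. Theorem 3.2 applies with $n=\lfloor\bar n^{1/(m+2)}\rfloor$, $r=2$, and any $k\to\infty$ such that $k=o(n^{2\rho/(1+2\rho)})$.*
2. *As $\tau_E\to1$,*
$$
(1-\tau_E)\,Q_{n+1}(\tau_E)^\kappa\overset{\mathbb P}{\to}\int_0^1\{c_+g_+(t)^\kappa+c_-g_-(t)^\kappa\}\,\mathrm dt,
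$$
*where $g_\pm$ are the positive and negative parts of $g$.*
3. *Unless $g(1+\cdot)$ is a multiple of $g$, as for the Ornstein–Uhlenbeck process, $Q^{\rm lin}_{n+1}(\tau_E)/Q_{n+1}(\tau_E)$ converges in probability to a constant greater than one.*

In the situation of part 3, any interval with endpoints $Q^{\rm lin}_{n+1}(\tau_E)\{1+o_{\mathbb P}(1)\}$ covers the true conditional quantile with probability tending to zero. For these models, Corollary 3.4 of Carl et al. (2025) should be read as a statement about $Q^{\rm lin}_{n+1}$.

**Remark 3.6.** Theorems 3.4 and 3.5 also hold for the quantile given only the observed sample. FAC passes to the smaller filtration by convexity of $\mathrm{KL}$, and the proofs of CTC are unchanged. In the volatility model one can also treat a fixed horizon $h$. Apply the results to $(Y_{hi},\mathcal F_{hi})$, using (2.1) on blocks of length $h$ and keeping the last marginal of each forecast.

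**Remark 3.7.** As in the independent case, honesty requires a choice of $k$ that makes the bias negligible. We do not address adaptation to $\rho$, or slowly converging tails such as the Gaussian. We do not claim that the CARMA rate or the powers of $\log n$ are optimal. The forecasts (2.1) are expensive to compute, although any cheaper forecaster satisfying FAC can replace them.

## Supplement: proofs

The constants $c,C$ may change from line to line.

### A Proofs for Section 2

**Proof of Proposition 2.2.** Convexity, stationarity and the chain rule give
$$
\mathbb E\,\mathrm{KL}(F_i\|\widehat F_i)\le\frac1s\sum_{j=1}^s\mathbb E\,\mathrm{KL}\big(F_j\,\|\,M_j(\cdot\mid Y_1,\dots,Y_{j-1})\big)=\frac{D_s}{s}.
$$
Also, $D_s=\mathcal I(\mathcal F_0;Y_1,\dots,Y_s)+\mathrm{KL}(P^{(s)}\|M^{(s)})$. Bound the density of $M^{(s)}$ below by the contribution of $B$, and apply Jensen's inequality to the prior conditioned on $B$. ∎

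**Proof of Theorem 2.3.** Stack the times $1,\dots,s$ and write
$$
\mathbf Z=\mathbf G+\boldsymbol\Phi\boldsymbol\eta+\mathbf H,
$$
where $\mathbf H$ is the contribution of the $\eta_i$ with $i\le0$. Geometric decay gives $\mathbb E|\mathbf H|^2=O(1)$ and $\|\boldsymbol\Phi\|_{\rm op}=O(1)$. The covariance $\boldsymbol\Gamma$ of $\mathbf G$ has eigenvalues bounded away from zero. We can therefore fix $\varsigma>0$, independent of $s$, such that the same holds for $\boldsymbol\Gamma-\varsigma^2\boldsymbol\Phi\boldsymbol\Phi^\top$.

*Step 1: memory.* Let $\mathcal G=\sigma(G_i,S_i,\eta_i:i\le0)$. The inputs at positive times are independent of $(\mathcal G,\mathbf G)$. Hence
$$
\begin{aligned}
\mathcal I(\mathcal F_0;Y_1,\dots,Y_s)&\le\mathcal I(\mathcal G;\mathbf G+\mathbf H)
\le\mathbb E\,\mathrm{KL}\big(\mathcal L(\mathbf G+\mathbf H\mid\mathcal G)\,\|\,\mathcal N(0,\boldsymbol\Gamma)\big)\\
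&=\mathcal I((G_i)_{i\le0};\mathbf G)+\tfrac12\mathbb E\,\mathbf H^\top\boldsymbol\Gamma^{-1}\mathbf H=O(\log s).
\end{aligned}
$$

*Step 2: moving Gaussian noise into the inputs.* In law, $\mathbf G=\mathbf G'+\varsigma\boldsymbol\Phi\mathbf N$, where $\mathbf N$ is standard normal and $\mathbf G'$ is an independent Gaussian vector. Put $\boldsymbol\zeta=\boldsymbol\eta+\varsigma\mathbf N$. The pairs $(S_i,\zeta_i)$ are iid with law $\nu^\varsigma$, obtained from $\nu$ by Gaussian smoothing of $\eta$. Given these pairs and $\mathbf H$,
$$
\mathbf Z\sim\mathcal N(\boldsymbol\Phi\boldsymbol\zeta+\mathbf H,\ \boldsymbol\Gamma-\varsigma^2\boldsymbol\Phi\boldsymbol\Phi^\top).
$$

Consider a model $P'$ with input law $\nu'$ and $|\xi'-\xi_0|\le s^{-3}$. Its matrices differ from $\boldsymbol\Phi$ and $\boldsymbol\Gamma$ by $O(s^{-2})$ in Frobenius norm. It thus has a representation of the same kind, with $\mathbf H=0$.

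For normal laws with covariances bounded below, the divergence is at most a constant times the sum of the squared differences of the means and of the covariances. The chain rule and data processing therefore give
$$
\mathrm{KL}(P^{(s)}\|P'^{(s)})\le s\,\mathrm{KL}(\nu^\varsigma\|\nu'^{\varsigma})+O(1). \tag{A.1}
$$

*Step 3: approximation.* Divide $\{-1,1\}\times[-R,R)^m$ into cells, each a sign times a unit cube. Let $j_0=\lceil\log s\rceil$. By Carathéodory's theorem, the conditional law of $\eta$ on a cell shares its moments up to order $j_0$ with a law having at most $(j_0+1)^m$ atoms in the closed cube.

Center both laws at their common mean and divide by $\varsigma$. They are then supported in a ball of radius $\varrho=\sqrt m/\varsigma$. Let $\Delta$ be their difference, and let $f_1,f_2$ be their convolutions with the standard normal density $\phi$. Jensen's inequality gives $f_2\ge e^{-\varrho^2/2}\phi$. Consequently,
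$$
\mathrm{KL}(f_1\|f_2)\le C\int\frac{(f_1-f_2)^2}{\phi}
=C\iint e^{x^\top y}\Delta(\mathrm dx)\Delta(\mathrm dy)
\le C\sum_{j>j_0}\frac{\varrho^{2j}}{j!}\le\frac Cs .
$$

Make this replacement in every cell, and replace the conditional law outside the cells by $\nu_0$. This defines a law $\nu_1$ with $N=O(R^m\log^ms)$ atoms. For any point $z=(e,x)$ we have $\mathrm{KL}(\delta_z^\varsigma\|\nu_0^\varsigma)\le C\log(2+|x|)$. Joint convexity yields
$$
\mathrm{KL}(\nu^\varsigma\|\nu_1^\varsigma)\le C/s+C\,\mathbb E[\log(2+|\eta_1|)\mathbb 1(|\eta_1|\ge R)]. \tag{A.2}
$$

*Step 4: prior mass.* Let $B$ consist of the models such that:

* $|\xi'-\xi_0|\le s^{-3}$;
* $\nu'$ has $N$ atoms, with the same signs as those of $\nu_1$ and within distance $s^{-2}$ of them;
* each weight is at least $1-1/s$ times the corresponding weight of $\nu_1$.

The constraint on the weights has probability $s^{-N}$. Each constraint on an atom has probability at least $s^{-C}$. Hence $-\log\Lambda(B)\le C(N+1)\log s$.

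On $B$, the density of $\nu'^\varsigma$ at $(e,x)$ is at least $(1-1/s)\exp\{-Cs^{-2}(|x|+R)\}$ times that of $\nu_1^\varsigma$. So (A.2) holds for $\nu'$ as well. Combining this with Step 1, (A.1) and Proposition 2.2 proves the main bound. The special cases follow with $R\asymp s^{1/(m+2)}$ and $R=\lceil C\log s\rceil$. ∎

### B Proof of Theorem 3.1

Write $\gamma=\gamma_0$, $T=T_{\gamma_0}$, $u=u_n$ and $y_i(t)=v_i+w_iT(t)$. We use repeatedly the identity
$$
y_i(tt')=y_i(t')+w_it'^{-\gamma}T(t). \tag{B.1}
$$
Put $K_i=\mathrm{KL}(F_i\|\widehat F_i)$ and $e_i=u^\rho+\omega_i(2u)+(K_i/u)^{1/2}$. Since $nu=rk$, CTC and FAC give, for any fixed $c>0$,
$$
\mathbb Ee_i\le Cu^\rho+\Big(\frac{d_n}{rk}\Big)^{1/2},\qquad
\mathbb P(\ell e_i>c)\le C\Big(\ell u^\rho+\frac{\ell^2d_n}{rk}\Big). \tag{B.2}
$$

*Step 1: the two predictive quantiles.* Squared Hellinger distance is bounded by $\mathrm{KL}$. Thus, for all $y$,
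$$
|\overline F_i(y)^{1/2}-(1-\widehat F_i(y))^{1/2}|\le K_i^{1/2}.
$$
In particular,
$$
\overline F_i(\widehat v_i)\le2u+2K_i. \tag{B.3}
$$
If $e_i$ is below a small constant, we also get
$$
\overline F_i(\widehat v_i)=u\{1+O(e_i)\},\qquad
\overline F_i(\widehat v_i+\widehat w_i)=\tfrac u2\{1+O(e_i)\},
$$
with deterministic constants. Moreover, $\overline F_i(y_i(t))=t\{1+O(e_i)\}$ for $t\le2u$.

By monotonicity, $\widehat v_i$ lies between the points $y_i(u(1\pm Ce_i))$. Likewise, $\widehat v_i+\widehat w_i$ lies between the points $y_i(u(1\pm Ce_i)/2)$. By (B.1),
$$
\widehat v_i=y_i(u)+w_iu^{-\gamma}O(e_i),\qquad
\widehat w_i=w_iu^{-\gamma}T(1/2)(1+\delta_{1i}),\qquad|\delta_{1i}|\le Ce_i .
$$
Now $r^{-\gamma}T(1/r)=\ell-1$ and $r^{-\gamma}=1-\gamma(\ell-1)$. Using (B.1) again, we obtain for every real $z$
$$
\widehat v_i+\widehat w_i(b_n+a_nz)=y_i(k/n)+w_i(n/k)^\gamma\{\delta_{0i}+(1+\delta_{1i})z\},\qquad|\delta_{0i}|\le C\ell e_i. \tag{B.4}
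$$

*Step 2: exceedance counts.* Let $\widehat N(t)$ and $N(t)$ count the $i\in\{1,\dots,n\}$ for which $\widehat X_i$ and $X_i$, respectively, exceed $b_n+a_nT(t)$. The second event is $\{U_i<tk/n\}$. The first is almost surely $\{U_i<P_i(t)\}$, where
$$
P_i(t)=\overline F_i\big(\widehat v_i+\widehat w_i\{b_n+a_nT(t)\}\big).
$$
Since $U_i$ is independent of $\mathcal F_{i-1}$,
$$
\mathbb E|\widehat N(t)-N(t)|\le\sum_{i=1}^n\mathbb E|P_i(t)-tk/n| .
$$

Let $t$ range over a compact subset of $(0,2]$, and take $c$ small. If $\ell e_i\le c$, then (B.4) shows that the argument of $\overline F_i$ is $y_i(t'k/n)$, with $|t'-t|\le C\ell e_i$. Hence $|P_i(t)-tk/n|\le C\ell e_ik/n$.

In every case $b_n+a_nT(t)\ge0$ and $tk/n\le u$, because $t\le r$. So (B.3) gives $|P_i(t)-tk/n|\le3u+2K_i$. We use this bound when $\ell e_i>c$. By (B.2) and (3.1), uniformly in $t$,
$$
\mathbb E|\widehat N(t)-N(t)|\le C\Big\{\ell rku^\rho+\sqrt k\Big(\frac{\ell^2d_n}{r}\Big)^{1/2}+\ell^2d_n\Big\}=o(\sqrt k). \tag{B.5}
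$$

*Step 3: order statistics.* Let $\mathbb W_n(t)=\{N(t)-kt\}/\sqrt k$. Its finite-dimensional distributions converge to those of Brownian motion. Fix $t\in(0,1]$ and $x\in\mathbb R$, and define $t_n$ by $T(t_n)=T(t)+x/\sqrt k$. By (B.5) and Chebyshev's inequality for $N(t_n)-N(t)$,
$$
\{\widehat N(t_n)-kt\}/\sqrt k=\mathbb W_n(t)-xt^{1+\gamma}+o_{\mathbb P}(1).
$$
The left side is positive exactly when $\widehat X_{n-\lfloor kt\rfloor,n}>b_n+a_nT(t_n)$. Since $\mathbb W_n(t)$ is tight, applying this on a fine finite grid of values of $x$ gives
$$
\sqrt k\Big\{\frac{\widehat X_{n-\lfloor kt\rfloor,n}-b_n}{a_n}-T(t)\Big\}=t^{-1-\gamma}\mathbb W_n(t)+o_{\mathbb P}(1). \tag{B.6}
$$
The same argument applies to the $X_i$. This proves part 1.

*Step 4: the target.* By (B.2) and (3.1), $\ell e_{n+1}=o_{\mathbb P}(k^{-1/2})$. With probability tending to one, the definition of $\omega_{n+1}$ gives
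$$
Q_{n+1}(\tau_E)=y_{n+1}\big((1+\delta_2)pk/n\big),\qquad|\delta_2|\le2e_{n+1}.
$$
By (B.1), this equals
$$
y_{n+1}(k/n)+w_{n+1}(n/k)^\gamma\{T(1+\delta_2)+(1+\delta_2)^{-\gamma}T(p)\}.
$$
Solving (B.4) for $z$ proves part 2, with
$$
\mu_n^*=\frac{T(1+\delta_2)-\delta_{0,n+1}}{1+\delta_{1,n+1}},\qquad
\sigma_n^*=\frac{(1+\delta_2)^{-\gamma}}{1+\delta_{1,n+1}}.\qquad∎
$$

### C Proof of Theorem 3.2

*Part 1.* Put $\bar x_j=(x_j-b_n)/a_n$. By (B.6), $\bar x_j\to T_{\gamma_0}(j/J)$ in probability. The vector $\lambda=(\lambda_j)$ is a smooth function of $(\theta,\bar x)$ near the limit point, where its Jacobian in $\theta$ is $\mathbf B$.

This matrix has rank three. Indeed, the derivative in $t$ of $c_1\partial_\gamma T_{\gamma_0}(t)+c_2T_{\gamma_0}(t)+c_3$ is $t^{-\gamma_0-1}(c_1\log t-c_2)$. A nonzero combination therefore has at most two zeros, while $J\ge3$.

Let $\zeta_n$ be the vector of increments of $\mathbb W_n$ over the grid $j/J$. It converges to a centered normal vector with independent coordinates of variance $1/J$. For $\theta=\theta_0+h/\sqrt k$, (B.6) gives
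$$
k\mathscr L_n=-\tfrac J2|\mathbf Bh-\zeta_n|^2+o_{\mathbb P}(1),
$$
uniformly for bounded $h$. Full rank also gives $k\mathscr L_n\le-c|h|^2+O_{\mathbb P}(1)$ on a small fixed neighborhood of $\theta_0$.

We claim that outside this neighborhood $\mathscr L_n\le-c$, provided $\bar x$ is close enough to its limit. Suppose that $\mathscr L_n\to0$ along a sequence of pairs $(\theta,\bar x)$ in which $\bar x$ tends to its limit. Then $t_j:=\overline H_\theta(\bar x_j)\to j/J$, and $\bar x_j=\theta_3+\theta_2T_\gamma(t_j)$. Thus
$$
\frac{\bar x_1-\bar x_2}{\bar x_2-\bar x_3}=\frac{\int_{t_1}^{t_2}t^{-\gamma-1}\mathrm dt}{\int_{t_2}^{t_3}t^{-\gamma-1}\mathrm dt}.
$$
The right side is jointly continuous and strictly increasing in $\gamma$. It follows that $\gamma\to\gamma_0$, and then $\theta\to\theta_0$. This proves the claim.

In the coordinates $\theta$, the normalized prior is a probability density. Near $\theta_0$ it converges uniformly in probability to a continuous positive function. The posterior mass outside the neighborhood is therefore $O_{\mathbb P}(k^{3/2}e^{-ck})$.

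Inside the neighborhood, the local expansion and the Gaussian bound give convergence in total variation, with $\Delta_n=J\mathbf I_J^{-1}\mathbf B^\top\zeta_n$. Only (B.6) was used, so the result also holds for the $X_i$.

*Part 3.* Put
$$
\Xi_n(h)=\theta_3+\theta_2T_\gamma(p)-\mu_n^*-\sigma_n^*T_{\gamma_0}(p).
$$
By Theorem 3.1, a posterior draw of the quantile differs from the target by $\widehat w_{n+1}a_n\Xi_n(h)$. By (B.4), $\widehat w_{n+1}a_n=w_{n+1}(n/k)^{\gamma_0}\{1+o_{\mathbb P}(1)\}$.

We have $\partial_\gamma T_\gamma(p)=q_\gamma(1/p)$ and
$$
\big(q_{\gamma_0}(1/p),\,T_{\gamma_0}(p),\,1\big)^\top/q_{\gamma_0}(1/p)\to\chi .
$$
Also, $q_\gamma(1/p)/q_{\gamma_0}(1/p)\to1$ uniformly for bounded $h$. When $\gamma_0<0$, this holds because $q_\gamma(1/p)\to\gamma^{-2}$ locally uniformly. Otherwise it holds because the ratio lies between $p^{\pm|\gamma-\gamma_0|}$. Therefore
$$
\sqrt k\,\Xi_n(h)/q_{\gamma_0}(1/p)=\chi^\top h+o_{\mathbb P}(1), \tag{C.1}
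$$
uniformly for bounded $h$. Part 1 now gives the expansion of the posterior quantiles.

If $\gamma_0>-1/2$, then $f(0+)=0$ and $f'\in L^2(0,1)$. Hence $\mathbf I_J\to\int_0^1f'f'^\top$. Direct integration shows that this limit has inverse
$$
\begin{pmatrix}(1+\gamma_0)^2&-(1+\gamma_0)&0\\-(1+\gamma_0)&1+(1+\gamma_0)^2&\gamma_0\\0&\gamma_0&1\end{pmatrix}.
$$
Its quadratic form at $\chi$ is $(1+\gamma_0)^2(1+2\gamma_-)$.

*Part 2.* We first show that, with probability tending to one, $\Xi_n(h)$ has the sign of $\chi^\top h$ throughout any compact set on which $\chi^\top h\ne0$. For $\gamma_0<0$ this follows from (C.1).

Let $\gamma_0\ge0$, so that $\chi^\top h=h_1$. The derivative $\partial_\gamma\log T_\gamma(p)$ is the mean of the density proportional to $e^{\gamma x}$ on $[0,-\log p]$. It is increasing in $\gamma$, and it tends to $-1/\gamma$ for each $\gamma<0$. Hence it tends to infinity uniformly for bounded $h$.

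Since $T_\gamma(p)\ge1$ eventually,
$$
\sqrt k\log\frac{\theta_3+\theta_2T_\gamma(p)}{\mu_n^*+\sigma_n^*T_{\gamma_0}(p)}
=\sqrt k\log\frac{T_\gamma(p)}{T_{\gamma_0}(p)}+O_{\mathbb P}(1).
$$
The right side diverges with the sign of $h_1$, as required.

By part 1, it follows that
$$
\Psi_n\big((-\infty,Q_{n+1}(\tau_E)]\big)=\mathcal N\big((-\infty,0];\chi^\top\Delta_n,V_J\big)+o_{\mathbb P}(1).
$$
Since $\chi^\top\Delta_n\overset d\to\mathcal N(0,V_J)$, this variable is asymptotically uniform on $(0,1)$. As $\Psi_n$ is continuous, the coverage statement follows. ∎

### D Proof of Theorem 3.3

*Part 1.* Write $\Omega=\Omega_{\bar n}$. After reducing it if necessary, we may assume that $\Omega\delta_{\bar n}\log\bar n\to0$. Take
$$
n=\lfloor\bar n/(D\Omega)\rfloor,\qquad s=\bar n-n,\qquad r=2,\qquad k=\lfloor n^{2\rho/(1+2\rho)}/\Omega\rfloor .
$$
Since $D_s\le D_{\bar n}$, Proposition 2.2 gives $d_n\to0$. Also $\sqrt k(k/n)^\rho\to0$, so (3.1) holds. Furthermore, $k^{-1/2}=O(\Omega\delta_{\bar n})$, $p\to0$ and $-\log p\le a\log\bar n=o(\sqrt k)$.

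Theorem 3.2 therefore applies along every sequence of members of the classes, which gives uniformity. Since $q_{\gamma_0}(1/p)\sim p^{-\gamma_0}\log(1/p)/\gamma_0$, its third part and Step 4 of Section B give
$$
\Psi_n^{\leftarrow}(1/2)=y_{n+1}\big((1-\tau_E)\{1+O_{\mathbb P}(k^{-1/2}\log\bar n)\}\big).
$$
CTC then yields the bound on $\mathcal E$.

*Part 2.* Put
$$
N=\lfloor D/2\rfloor,\qquad h=\tfrac14(N/\bar n)^{1/(1+2\rho)},\qquad\delta=h^\rho .
$$
Split each of $(0,h]$, $(h,2h]$ and $(2h,1]$ into $N$ equal parts. Let $j(x)\in\{1,\dots,N\}$ be the index of the part containing $x$ within its interval.

For $b\in\{0,1\}^N$, let $(E_i)$ be the stationary Markov chain whose transition density from $x'$ is
$$
1+b_{j(x')}\,\delta\,\{\mathbb 1_{(0,h]}(x)-\mathbb 1_{(h,2h]}(x)\}.
$$
Set $Y_i=E_i^{-\gamma_0}$. For every $b$, the labels $j(E_i)$ are iid uniform. The variable $E_i$ can be generated from $j(E_{i-1})$, $j(E_i)$ and fresh independent randomness. So the chain is 1-dependent.

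Put $c_i=1+b_{j(E_{i-1})}\delta$, and choose $v_i,w_i$ so that $y_i(t)=(c_i/t)^{\gamma_0}$. Then $\omega_i(u)\le\delta\,\mathbb 1(u>h)\le u^\rho$. With the uniform prior on $b$, Proposition 2.2 gives $D_{\bar n}\le\log N+N\log2\le D$. These chains thus form a $D$-class.

Condition on $j(E_n)=j$, and fix all coordinates of $b$ except $b_j$. By the chain rule and the bound of $\mathrm{KL}$ by the chi-square divergence, the two resulting laws of the sample have divergence at most
$$
(\bar n/N)\,2h\delta^2\le1/2 .
$$
Their total variation distance is at most $1/2$, by Pinsker's inequality.

For $x\le h$, the two conditional probabilities of exceeding $x^{-\gamma_0}$ are $x$ and $(1+\delta)x$. For large $\bar n$ we have $1-\tau_E\le h/2$. Since $(1+\delta)(1-\delta/3)\ge1+\delta/3$, no value of $\widehat Q$ has loss below $\delta/3$ under both laws.

The two probabilities of $\{\mathcal E\ge\delta/3\}$ therefore sum to at least $1/2$. Averaging over $j$ and the other coordinates of $b$ finishes the proof, because $\delta\ge c\,\delta_{\bar n}$. ∎

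### E Proofs for Section 3.4

**Proof of Theorem 3.4.** After enlarging the constant, (3.2) gives
$$
|\mathbb P(\varepsilon_1>x)-cx^{-\kappa}|\le Cx^{-\kappa(1+\rho)}\qquad\text{for all }x>0 .
$$
The shock $\varepsilon_i$ is independent of $(\sigma_i,\mathcal F_{i-1})$. As in Breiman's lemma, it follows that
$$
|\overline F_i(y)-c_iy^{-\kappa}|\le Cy^{-\kappa(1+\rho)}\,\mathbb E(\sigma_i^{\kappa(1+\rho)}\mid\mathcal F_{i-1}),\qquad
c_i=c\,\mathbb E(\sigma_i^\kappa\mid\mathcal F_{i-1}).
$$
Choose $v_i=c_i^{\gamma_0}$ and $w_i=\gamma_0v_i$, so that $y_i(t)=(c_i/t)^{\gamma_0}$. Then
$$
\omega_i(u)\le Cu^\rho c_i^{-1-\rho}\,\mathbb E(\sigma_i^{\kappa(1+\rho)}\mid\mathcal F_{i-1}).
$$
All positive and negative moments of $\sigma_i$ are finite. The Cauchy–Schwarz and Jensen inequalities therefore give CTC.

LSC holds with $m=2$, $S_i=\operatorname{sign}\varepsilon_i$ and $\eta_i=(\log|\varepsilon_i|,W_i)^\top$. The coefficients are $\psi_0=(1,0)^\top$ and $\psi_j=(0,\varphi^{j-1})^\top$ for $j\ge1$. Theorem 2.3 gives $D_s=O(\log^5s)$, so $d_n=O(\log^6n)=o(r\wedge\sqrt k)$.

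Finally, $\ell=O(1)$ and $r\sqrt k(rk/n)^\rho\le(\log n)^{-7\rho}$. Hence (3.1) holds. ∎

**Proof of Theorem 3.5.** For a measurable $f$ with $|f(t)|\le Ce^{-ct}$, put
$$
I(f)=\int_0^\infty f\,\mathrm dL,\qquad c(f)=\int_0^\infty(c_+f_+^\kappa+c_-f_-^\kappa)\,\mathrm dt .
$$
Fix $0<\delta<\min\{\beta,1/(8m)\}$.

*Step 1: one large jump.* For large $y$, let $t_y=C_1\log y$, with $C_1$ large. Call a jump *large* if it occurs in $[0,t_y]$ and exceeds $y^{3/4}$ in modulus.

The part of $I(f)$ after $t_y$ has second moment $O(y^{-2\kappa})$. The part before $t_y$, with the large jumps removed, has $j$th cumulant $O(y^{3j/4})$ for each $j$. Its moments satisfy the same bounds. Two or more large jumps occur with probability $O(t_y^2y^{-3\kappa/2})$.

By Markov's inequality, outside an event of probability $O(y^{-\kappa-1})$, there is at most one large jump and the rest of $I(f)$ is at most $y^{7/8}$ in modulus. The expected number of large jumps $(t,z)$ with $f(t)z>y\pm y^{7/8}$ is $c(f)y^{-\kappa}+O(y^{-\kappa-\delta})$. Consequently,
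$$
\mathbb P(I(f)>y)=c(f)y^{-\kappa}+O(y^{-\kappa-\delta}). \tag{E.1}
$$

*Step 2: past jumps are rarely invisible.* Write $Y_1=H+\varepsilon$, where $\varepsilon=\int_0^1g(1-t)\,\mathrm dL_t$ is independent of $(H,\mathcal F_0)$. The pair $(H,Y_0)$ has the law of $(I(g(1+\cdot)),I(g))$.

Suppose that $|H|>y$ and $|Y_0|\le y^{7/8}$. Outside the exceptional events of Step 1, there is then a large jump with $|g(1+t)z|>y/2$ and $|g(t)z|\le2y^{7/8}$. Thus $|z|>cy$, and $t$ belongs to
$$
\mathcal T_y=\{t\le t_y:|g(t)|\le4y^{-1/8}|g(1+t)|\}.
$$

All shifts of $g$ solve one linear differential equation of order $m$ with constant coefficients. Consider its solutions $f$ with $\sup_{[0,2]}|f|=1$. By compactness, their first $m$ derivatives are uniformly bounded, and $\max_{j<m}|f^{(j)}|\ge c$ on $[0,1]$.

Hence $[0,1]$ splits into boundedly many intervals, on each of which $|f^{(j)}|\ge c/2$ for some $j<m$. If $j=0$, the set $\{|f|\le x\}$ misses that interval for small $x$. If $j\ge1$, it meets it in measure $O(x^{1/j})$, by the one-dimensional sublevel set estimate (Carbery et al., 1999).

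Applying this to the normalized integer shifts of $g$ shows that $\mathcal T_y$ has measure $O(t_yy^{-1/(8m)})$. Therefore, for some $\delta'>\delta$,
$$
\mathbb P(|H|>y,\ |Y_0|\le y^{7/8})=O(y^{-\kappa-\delta'}). \tag{E.2}
$$

*Step 3: the conditional tail.* The ratio $|H|/(1+|Y_0|)^2$ is at most $2$ on $\{y<|H|\le2y,\ |Y_0|>y^{7/8}\}$ for $y\ge1$. Summing (E.2) over dyadic $y$ therefore gives
$$
\mathbb E\big[|H|^{\kappa+\delta}(1+|Y_0|)^{-2(\kappa+\delta)}\big]<\infty .
$$
Let $\Upsilon=\mathbb E(|H|^{\kappa+\delta}\mid\mathcal F_0)$. It is the product of $(1+|Y_0|)^{2(\kappa+\delta)}$ and an integrable variable. Since $\mathbb EY_0^2<\infty$, the Cauchy–Schwarz inequality gives $\mathbb E\Upsilon^b<\infty$ for $b=1/(2\kappa+2)$.

Put $c_*=c(g\mathbb 1_{[0,1]})$, which is positive. Apply (E.1) to $\varepsilon$ at the point $y-H$ when $|H|\le y/2$, and use Markov's inequality otherwise. For $y\ge c_*^{1/\kappa}$ this gives
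$$
|\overline F_1(y)-c_*y^{-\kappa}|\le C(1+\Upsilon)y^{-\kappa-\delta}.
$$
With $y_i(t)=(c_*/t)^{1/\kappa}$, we obtain
$$
\omega_1(u)\le1\wedge C(1+\Upsilon)u^{\delta/\kappa}\le C(1+\Upsilon)^bu^{b\delta/\kappa}.
$$
This proves CTC with $\rho=b\delta/\kappa$, and part 2 follows.

*Step 4: the forecasts.* Let $G$ be the contribution of the Brownian part of $L$, and let $L'$ be the remainder of $L$. The representation in LSC holds with
$$
\psi_j^\top=\mathbf b^\top e^{\mathbf Aj},\qquad\eta_i=\int_{i-1}^ie^{\mathbf A(i-t)}\mathbf e\,\mathrm dL'_t .
$$
The sequence $G$ is a Gaussian ARMA process. Its spectral density at $x$ is proportional to $\sum_{l\in\mathbb Z}|\widehat g(x+2\pi l)|^2$. This is continuous and positive, because the Fourier transform $\widehat g$ is a nonzero rational function.

Stability of $\mathbf A$ gives the geometric decay and the Lipschitz property, so LSC holds. By Theorem 2.3, $d_n=O(\bar n^{-1/(m+2)}\log^{m+1}\bar n)\to0$. This completes part 1.

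*Step 5: the linear target.* The spectral density of $Y$ is proportional to that of $G$. The coefficients $\alpha_j$ of the best linear predictor therefore decay geometrically. Up to an additive constant, the prediction error has the law of $I(\widetilde g)$, where
$$
\widetilde g(t)=g(t)-\sum_{1\le j\le t}\alpha_jg(t-j).
$$
The prediction itself is $O_{\mathbb P}(1)$. By (E.1) and part 2, the ratio in part 3 converges in probability to $\{c(\widetilde g)/c_*\}^{1/\kappa}$.

Since $\widetilde g=g$ on $[0,1)$, we have $c(\widetilde g)\ge c_*$. Equality forces $g(1+t)=\alpha_1g(t)$ on $(0,1)$, and then for all $t$ by analyticity. ∎
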